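# The Optimal Bottleneck Communication Delay of Every Static Circulant Topology on Uniformly Spread Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Hata and Niwa (2026) assign a circulant network (NW) topology to physical nodes so as to reduce its longest link, the Bottleneck Communication Delay (BCD). They test their solver on random points in a square. We ask how small the BCD of the *best* assignment is in that model. For every connected static circulant, of any degree, we show that it equals

$$\sqrt{\log n/n}\;+\;\sup_{v\le 1/2}\sqrt v\,h(v)$$

up to absolute constants. Here $h(v)$ is the least vertex expansion, capped at 1, of a set of at most $vn$ nodes. The formula extends to all abelian Cayley graphs, all dimensions and regular grids. We also show that a bound computed from multipliers is within a factor $O(\sqrt{\log n})$ of the optimum, and that this factor is best possible. The optimal BCD is $\Theta(1/\sqrt{\log n})$ for the exponential graph and $\Theta(1/\log n)$ for its 1-peer version.

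## 1. Introduction

A synchronous round of decentralized learning lasts as long as its slowest link, so the placement of a topology on physical sites matters. The BTSP-MSR solver of Hata and Niwa (2026) orders the sites along a bottleneck tour and then reindexes the topology by a multiplier. Its analysis does not say how large the optimum is. For the exponential graph on random sites, its upper bounds eventually exceed the diameter of the region.

Two obstructions to short links are easy to see. Some site is far from all others. Also, the nodes placed in a small square must have few outside neighbors, so the topology must contain poorly expanding sets of all sizes. For general graphs there are further obstructions: a binary tree has sets of all scales with one outside neighbor, yet its logarithmic diameter forces long links. We prove that circulants have no further obstruction.

The paper makes three contributions.

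**A Formula for the Optimal BCD (Sec. 4).** Theorem 1 determines the optimum from the isoperimetric profile, with constants independent of the degree. The main work is to turn unrelated poorly expanding sets into a single layout that is uniform at every scale.

**The Power of Multipliers (Sec. 4.1).** Theorem 2 shows that, with $k$ skip widths, one multiplier per coordinate gives a bound within $O(\sqrt{\min\{k,\log n\}})$ of the optimum.

**The Standard Topologies (Sec. 5).** Theorem 3 gives the order of the optimum for all four circulant topologies tested by Hata and Niwa.

## 2. Problem Formulation

Fix a dimension $d\ge1$. Unless stated otherwise, $c$, $C$ and the constants in $\asymp$ are positive and depend only on $d$. We write $\mathbb T=\mathbb R/\mathbb Z$ and $e(z)=\exp(2\pi iz)$, and $\|z\|$ is the distance from $z$ to $\mathbb Z$.

**(a) BCD on Uniformly Spread Nodes.** A *topology* is an abelian group $G$ of order $n\ge2$ with a generating set $S=\{s_1,\dots,s_k\}$. Circulants are the case $G=\mathbb Z_n$. Put $B=S\cup(-S)\cup\{0\}$. For $A\subseteq G$, let $\mu(A)=|A|/n$ and let $tA$ be the $t$-fold sumset. Distances and Lipschitz constants on $G$ refer to the word length $|x|_S$.

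For sites $u_1,\dots,u_n\in[0,1]^d$, define

$$\mathrm{OPT}=\min_\pi\ \max_{x\in G,\ s\in S}\ |u_{\pi(x)}-u_{\pi(x+s)}|,$$

where $\pi$ ranges over bijections. A delay that is an increasing affine function of distance has the same optimal assignments.

*Random sites* are independent and uniform, and we put $r_n=(\log n/n)^{1/d}$. When $n$ is a $d$-th power, *grid sites* are the centers of $n$ equal subcubes.

**(b) The Isoperimetric Term.**

**Definition 1** (Isoperimetric Term). For $0<v\le1/2$, let

$$h(v)=\min\Big(\{1\}\cup\Big\{\tfrac{|(A+B)\setminus A|}{|A|}:0<\mu(A)\le v\Big\}\Big),\qquad I_d=\sup_{0<v\le1/2}v^{1/d}h(v).$$

Since $h(v)=1$ for $v<1/n$, we have $I_d\ge n^{-1/d}$.

**(c) The Multiplier Term.** A *character* is a homomorphism $\chi:G\to\mathbb T$. On $\mathbb Z_n$, the characters are the multiplier maps $x\mapsto ax/n$. Let $\|\chi\|=\max_{s\in S}\|\chi(s)\|$, and let $N(\theta)$ count the characters with $\|\chi\|\le\theta$.

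**Definition 2** (Multiplier Term). Append zero generators, if needed, so that $k\ge d$. Let $\Lambda\subset\mathbb R^k$ be the lattice of vectors congruent modulo 1 to $(\chi(s_1),\dots,\chi(s_k))$ for some $\chi$. Let $\lambda_1\le\dots\le\lambda_k$ be its successive minima in the maximum norm. Put $M_d=(\lambda_1\cdots\lambda_d)^{1/d}$.

The lattice contains $\mathbb Z^k$ with index $n$, so every $\lambda_i\le1$. Listing the $n$ characters determines $M_d$ within a factor of 2. For a circulant, $n\lambda_1$ is the minimized MSR term $g$ of Hata and Niwa, except that the multiplier need not be coprime to $n$. In particular, $n\lambda_1\le g$.

## 3. Related Works

**(a) Layouts on Random Points.** The ring is settled by results on Hamilton cycles in random geometric graphs (Díaz et al., 2007; Balogh et al., 2011). Sharp thresholds are known for balanced trees (Espuny Díaz et al., 2024) and for containing all bounded-degree trees (Anastos et al., 2025). Leighton and Leiserson (1985) studied two-dimensional arrays on randomly faulty wafers. Minimax matching transfers any planar grid layout to random sites at an additive cost $O(n^{-1/2}\log^{3/4}n)$ (Leighton & Shor, 1989).

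**(b) Layouts on Grids.** Isoperimetric lower bounds go back to Harper (1966), who found the bandwidth of the hypercube. Kosaraju and Atallah (1988) gave optimal simulations between meshes, and Dougherty and Faber (1994) gave short-wire layouts of certain twisted tori.

For arbitrary graphs, polylogarithmic approximations are known (Feige, 2000; Vempala, 1998). They say nothing about the exponential graph, whose optimum trivially lies between $c/\log n$ and $C$. We know of no earlier constant-factor characterization covering all circulants.

**(c) Borrowed Techniques.** The flow in Lemmas 2 and 3 is the method of Moser (1965). Related multiscale and smoothing arguments appear in Burago and Kleiner (2002) and Ambrosio et al. (2019).

Lemma 6 combines Bogolyubov's Fourier argument with the persistence of small doubling across scales (Tao & Vu, 2008; Breuillard & Tointon, 2016). The second-moment estimate in Appendix D follows the approach of Berman (1969) to occupation densities. The entropy argument in Appendix E is in the spirit of Chang (2002). Minkowski's second theorem, Ruzsa's covering lemma and the Lovász local lemma can be found in Tao and Vu (2006).

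## 4. Main Results and Method

Sec. 4.1 states the two general theorems. Sec. 4.2 reduces their upper bounds to a continuous problem, and Sec. 4.3 solves that problem. Proofs are in Appendices B–E.

### 4.1. The Optimal BCD

**Theorem 1** (Isoperimetry Determines the BCD). *With probability $1-o(1)$, random sites satisfy*

$$\mathrm{OPT}\asymp r_n+I_d$$

*simultaneously for all topologies of order $n$. For grid sites, $\mathrm{OPT}\asymp I_d$.*

For $d=1$, the grid statement shows that Harper's isoperimetric bound on bandwidth is tight, up to an absolute constant, on every connected abelian Cayley graph.

**Theorem 2** (Accuracy of the Multiplier Term). *Let $\kappa=\min\{|S|,\log_2n\}$. With probability $1-o(1)$, random sites satisfy*

$$c\,(r_n+M_d/\sqrt\kappa)\le\mathrm{OPT}\le C\,(r_n+M_d)$$

*simultaneously for all topologies of order $n$.*

In the plane, $M_2\le\sqrt{\lambda_1}$, so $\mathrm{OPT}\le C(r_n+\sqrt{g/n})$. For comparison, the sharper analysis of Hata and Niwa needs an assumption on edge directions along the tour, and gives a bound of order at least $r_n\sqrt g$.

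### 4.2. From Continuous Layouts to Assignments

**Definition 3** (Layout). A *layout* is a random pair $(X,Z)$, with $X$ uniform on $G$ and $Z$ uniform on $\mathbb T^d$, together with sets $E_x\subseteq\mathbb T^d$ such that $Z\in E_X$ almost surely. It has *steps* $(\epsilon_1,\dots,\epsilon_d)$ if $\|z_i-z_i'\|\le\epsilon_i$ whenever $z\in E_x$, $z'\in E_{x'}$ and $x-x'\in B$.

Only the product of the steps matters.

**Lemma 1** (Balancing). *If a layout has positive steps with geometric mean $\epsilon$, then some layout has all steps at most $5\epsilon$.*

Fix a smooth, compactly supported probability density $\eta$ in each dimension up to $d$. On $\mathbb R^d$, put $\phi=\mathbf 1_{[-1/2,1/2]^d}*\eta$, and write $\psi_r(z)=r^{-d}\psi(z/r)$. Let $\mathcal F$ consist of the functions $\partial_a\phi$ and $\partial_a(z_b\phi)$ for $1\le a,b\le d$. Each has integral zero.

**Lemma 2** (Flattening). *Let $\nu$ be a finite measure on a flat $d$-torus, and let $0<r_0<1$. Suppose that $\nu*\phi_r\ge1/2$ and $|\nu*\psi_r|\le\delta(r)$ for all $r\in[r_0,1]$ and $\psi\in\mathcal F$. Then a diffeomorphism with bi-Lipschitz constant at most $\exp(C\int_{r_0}^1\delta(r)\,dr/r)$ carries the density $\nu*\phi_{r_0}$ to $\nu*\phi_1$.*

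**Lemma 3** (Rounding). *With probability $1-o(1)$, random sites have the following property. For every layout there is a bijection $\pi$ such that, for all $x,x'\in G$,*

$$|u_{\pi(x)}-u_{\pi(x')}|\le C\big(r_n+\operatorname{diam}(E_x\cup E_{x'})\big).$$

*Grid sites have the same property with $n^{-1/d}$ in place of $r_n$.*

### 4.3. Constructing the Coordinates

**(a) Coordinates from Multipliers.** Slowly varying characters give exactly uniform coordinates.

**Lemma 4** (Multiplier Coordinates). *Let $0\le j\le d$ and $\mathcal T=\prod_{i\le j}\mathbb R/\lambda_i^{-1}\mathbb Z$. There are a $C$-Lipschitz homomorphism $\gamma:G\to\mathcal T$ and a pair $(X,P)$ with uniform marginals on $G$ and $\mathcal T$. The conditional laws $\mu_p$ of $X$ given $P=p$ satisfy:*

1. *$|\gamma(x)-p|\le C$ for every $x$ in the support of $\mu_p$.*
2. *If $\psi:G\to\mathbb C$ is 1-Lipschitz, then $p\mapsto\int\psi\,d\mu_p$ is $C$-Lipschitz.*

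Taking $j=d$ and $Z_i=\lambda_iP_i$ gives steps $C\lambda_i$. By Lemma 1,

$$\text{there is a layout with all steps at most }CM_d.\tag{1}$$

**(b) Coordinates from a Poorly Expanding Set.** A *seminorm* on $G$ is a nonnegative, symmetric, subadditive function that vanishes at 0.

**Lemma 5** (A Random Lipschitz Function). *Let $R>1$ and $h(v)\le1/R$.*

1. *There are a set $A$ with $0<\mu(A)\le v$ and a $(1/R)$-Lipschitz function $w:G\to[0,1]$ that equals 1 on $A$ and has support of size at most $3|A|$.*
2. *There is a random $(1/R)$-Lipschitz function $f:G\to[0,1]$, with a finitely supported, translation-invariant law, whose seminorm $D(y)=\mathbb E|f(y)-f(0)|$ satisfies $\mu(D\le1/60)\le6v$.*

The next lemma is the key step. If characters do not explain why one ball of $D$ is small, then all smaller balls shrink as they would in a space of arbitrarily high dimension.

**Lemma 6** (Few Characters Force Small Balls). *For every $L\ge1$ there is $K=K(L)\ge2$ with the following property. Let $R>1$, and let $D$ be a seminorm with $D(y)\le|y|_S/R$. If $\mu(D\le1/60)\le v$ and $vN(K/R)\le1/K$, then*

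$$\mu\big(D\le\min\{\delta,1/60\}\big)\le Kv\,(\delta+1/R)^L\qquad\text{for all }\delta\ge0.$$

**(c) Combining the Two.** We use the slow characters as the first coordinates and random combinations of realizations of $f$ as the rest. Lemma 6 makes the joint density Hölder continuous and nearly constant. Lemma 2 removes the remaining error.

**Proposition 1** (Optimal Layout). *Every topology has a layout with all steps at most $CI_d$.*

## 5. The Four Standard Topologies

Let $\tau=\lceil\log_2n\rceil$. The 1-peer exponential graph is dynamic. Its BCD is the average, over $\tau$ rounds, of the longest link in each round.

**Theorem 3** (Optimal BCD of the Standard Topologies). *For random sites in the unit square, the following hold with probability $1-o(1)$.*

| Topology | Skip widths | Order of the optimal BCD |
|---|---|---|
| Ring (known) | $1$ | $\sqrt{\log n/n}$ |
| Exponential | $2^l$ for $0\le l<\tau$ | $1/\sqrt{\log n}$ |
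| 1-peer exponential | $2^l$ in round $l$ | $1/\log n$ |
| Sparse exponential | $1$ and $2^{\tau-2}$ | $\sqrt{\log n/n}$ |

The proof is in Appendix F. The long skip of the sparse exponential graph costs only a constant factor over the ring. A whole period of the 1-peer graph costs a bounded multiple of the diameter of the square. The exponential graph has $M_2\ge1/4$, so the factor $\sqrt{\log n}$ in Theorem 2 cannot be improved.

## 6. Conclusion

On uniformly spread sites, the best BCD of a static circulant is fixed, up to constants, by isolated sites and by vertex expansion. Multipliers attain it in bounded degree. On the exponential graph, the optimum beats the multiplier term by the largest possible factor.

## A. Limitations and Future Work

The constants are large, so we make no claim about small networks. Theorem 1 is an existence result, and we do not give a polynomial-time algorithm attaining it for every topology. Among dynamic topologies we treat only the 1-peer exponential graph.

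## B. Proofs of Lemmas 1–3 (Sec. 4.2)

### B.1. Proof of Lemma 1

The case $d=1$ is trivial. Otherwise, relabel so that $\epsilon_1\le\epsilon\le\epsilon_2$, put $q=\lfloor\epsilon_2/\epsilon\rfloor$, and apply

$$(z_1,z_2)\mapsto(qz_1,\ z_1+2\|z_2\|/q).$$

Given $qz_1$, the point $z_1$ is uniform on a coset of $\frac1q\mathbb Z$, while $2\|z_2\|/q$ is uniform on $[0,1/q]$. Hence the map preserves the uniform measure.

The two new steps are at most $\epsilon_1\epsilon_2/\epsilon$ and $\epsilon_1+2\epsilon_2/q\le5\epsilon$. Set the second coordinate aside. The remaining bounds again have geometric mean $\epsilon$, so we can repeat. ∎

### B.2. Proof of Lemma 2

Put $\rho_r=\nu*\phi_r$ and $J_r=\nu*(z\phi)_r$. Differentiating the kernel gives $\partial_r\rho_r+\operatorname{div}J_r=0$. The flow of the smooth field $V_r=J_r/\rho_r$ therefore carries $\rho_{r_0}$ to $\rho_1$.

Since $\phi$ is nonnegative with bounded support, $|V_r|\le C$. By hypothesis, $|\nabla\rho_r|$ and $|\nabla J_r|$ are at most $C\delta(r)/r$. As $\rho_r\ge1/2$, we get $|\nabla V_r|\le C\delta(r)/r$. Grönwall's inequality now bounds the Lipschitz constants of the flow and of its inverse. ∎

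### B.3. Proof of Lemma 3

The map $\operatorname{fold}(z)=(2\|z_i\|)_i$ from $\mathbb T^d$ to $[0,1]^d$ is 2-Lipschitz and measure preserving. We may thus write $u_p=\operatorname{fold}(w_p)$, with the $w_p$ independent and uniform on $\mathbb T^d$. Let $\nu$ be their empirical measure.

Take $\psi\in\mathcal F\cup\{\phi\}$ and $r\in[r_n,1]$. Then $\nu*\psi_r(z)$ is an average of $n$ independent terms with mean $\int\psi$, whose size and variance are at most $Cr^{-d}$. Bernstein's inequality gives

$$\Big|\nu*\psi_r(z)-\int\psi\Big|\le C_1(r_n/r)^{d/2}.$$

The failure probability is below any prescribed power of $1/n$ if $C_1$ is large. Both sides are $n^{O(1)}$-Lipschitz in $(z,r)$. After doubling $C_1$, a union bound over a net gives the estimate for all $(z,r)$ with probability $1-o(1)$.

Lemma 2 now applies with $r_0$ a large multiple of $r_n$, and the integral in it is bounded. Moreover, $\nu*\phi_1\equiv1$, because $\phi$ is a convolution with the indicator of a unit cube. We obtain a $C$-bi-Lipschitz map $\Phi$ such that $\Phi^{-1}(Z)$ has law $\nu*\phi_{r_0}$.

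We can therefore couple $(X,Z)$ with a uniform index $P$ so that $|\Phi^{-1}(Z)-w_P|\le Cr_n$. The matrix $n\Pr(X=x,P=p)$ is doubly stochastic, so its support contains a bijection $\pi$. Each $w_{\pi(x)}$ lies within $Cr_n$ of $\Phi^{-1}(E_x)$, which proves the claim.

For grid sites, let $P$ index the subcube containing $\operatorname{fold}(Z)$ and finish in the same way. ∎

## C. Proofs of Lemmas 4–6 (Sec. 4.3)

### C.1. Proof of Lemma 4

For $j=0$, take $\mu_p=\mu$. Otherwise, choose linearly independent $y_1,\dots,y_j\in\Lambda$ with maximum norms $\lambda_1,\dots,\lambda_j$. Let $\chi_i$ be the character of $y_i$, and put $\gamma=(\chi_i/\lambda_i)_{i\le j}$.

Let $Y$ be the $j\times k$ matrix with rows $y_i/\lambda_i$. Its entries lie in $[-1,1]$, and its column $Y_a$ represents $\gamma(s_a)$. So $\gamma$ is $C$-Lipschitz.

**A well-conditioned minor.** Let $\mathcal K=\{t\in\mathbb R^j:|Y^\top t|_\infty\le1\}$. The map $Y^\top$ sends the lattice $\prod_i\lambda_i\mathbb Z$ injectively into $\Lambda$. Hence this lattice has successive minima at least $\lambda_1,\dots,\lambda_j$ with respect to $\mathcal K$. Its determinant is $\prod_i\lambda_i$, so Minkowski's second theorem gives $\operatorname{vol}\mathcal K\le2^j$.

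Let $W$ be a $j\times j$ submatrix of $Y$ of largest absolute determinant. By Cramer's rule, every column of $Y$ equals $W\alpha$ for some $|\alpha|_\infty\le1$. Thus $\mathcal K$ contains $\{t:|W^\top t|_1\le1\}$, whose volume is $2^j/(j!\,|\det W|)$. It follows that $|\det W|\ge1/j!$, so $W^{-1}$ has bounded entries.

**The coupling.** Put $P^0=\gamma(X)+WU$, with $U$ uniform on $[0,1)^j$ and independent of $X$. Let

$$\tilde G=\{(x,q)\in G\times\mathbb R^j:q\text{ represents }\gamma(x)\},$$

and let $H$ be the subgroup generated by the $j$ pairs $(s_a,Y_a)$ belonging to $W$. For each $p\in\mathbb R^j$, the finite set

$$\Omega_p=\{(x,q)\in\tilde G:p-q\in W[0,1)^j\}$$

meets every coset of $H$ exactly once.

The density of $(X,P^0)$ at $(x,p)$ is proportional to the number of $q$ with $(x,q)\in\Omega_p$. Since $|\Omega_p|$ is constant, $P^0$ is uniform. The conditional law $\mu_p^0$ is that of the first coordinate of a uniform element of $\Omega_p$.

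Match $\Omega_p$ with $\Omega_{p'}$ coset by coset. Matched elements differ by at most $j(1+|W^{-1}(p-p')|_\infty)$ generators. So, for 1-Lipschitz $\psi$, the function $p\mapsto\int\psi\,d\mu_p^0$ oscillates by at most $C$ on each unit ball.

Finally, obtain $P$ by adding independent noise of density $\eta$ to $P^0$. This convolves the preceding function with $\eta$, which gives property 2. Property 1 holds because all added noise is bounded. ∎

### C.2. Proof of Lemma 5

Plünnecke's inequality (Petridis, 2012) states that if $|A_0+B|\le\alpha|A_0|$, then some nonempty $A\subseteq A_0$ has $|A+tB|\le\alpha^t|A|$ for all $t\ge1$. Apply it to a set attaining $h(v)$, with $\alpha=1+1/R$. Then $A^+=A+\lfloor R\rfloor B$ has size at most $3|A|$. The function

$$w(x)=\max\{0,\,1-\operatorname{dist}(x,A)/R\}$$

is supported in $A^+$, which proves part 1.

Let $\Pi$ be a Poisson process on $G$ with intensity $1/|A|$ at each element. Put $f(x)=\max_{a\in\Pi}w(x-a)$, with $f=0$ if $\Pi$ is empty. We have

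$$\sum_y|(y-A)\cap(-A^+)|=|A||A^+|.$$

So, for all but at most $6|A|$ values of $y$, at least half of $y-A$ lies outside $-A^+$. For such $y$, the process meets $y-A$ and misses $-A^+$ with probability at least $(1-\exp(-1/2))\exp(-3)>1/60$. On that event, $f(y)=1$ and $f(0)=0$. ∎

### C.3. Proof of Lemma 6

In this proof, constants depend only on $L$. Suppose the bound fails at $\delta_0$. Put

$$\delta=\delta_0+1/R,\qquad U=\{D\le\delta\},\qquad \ell=\lfloor1/(60\delta)\rfloor.$$

Failure implies $K\delta^L<1$, so $\delta$ is small when $K$ is large. It also implies

$$\mu(\ell U)\le v\le\delta^{-L}\mu(U).$$

**Step 1: small doubling at some scale.** There are at least $c\log(1/\delta)$ powers $t$ of 5 with $t\le\ell/8$. The ratios $|5tU|/|tU|$ have product at most $\delta^{-L}$, so one of them is at most $C$. Fix that $t$ and put $H=2tU$. Ruzsa's covering lemma gives $T\subseteq2H$ with $|T|\le C$ and $2H\subseteq H+T$.

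**Step 2: small doubling at the top scale.** Put $a=\lfloor\ell/(8t)\rfloor\ge1$. Then $4aH\subseteq\ell U$, and by induction $4aH\subseteq H+(4a-1)T$.

Write an element of $(4a-1)T$ as $\sum_{z\in T}n_zz$ with $0\le n_z<4a$. Divide each $n_z$ by $\lceil a/(4|T|)\rceil$. The quotients are below $16|T|$. The remainders sum to less than $a/4$, so they contribute an element of $\lfloor a/2\rfloor H$.

Since $1+\lfloor a/2\rfloor\le a$, boundedly many translates of $aH$ cover $4aH$. Thus $|4aH|\le C|aH|$.

**Step 3: an almost invariant set.** Since $U\supseteq\lfloor\delta R\rfloor B$ and $\delta R\ge1$, we have $aH\supseteq\rho B$ for $\rho=2at\lfloor\delta R\rfloor\ge cR$. The sets $aH+iB$ with $0\le i\le\rho$ are nested between $aH$ and $2aH$. So one of them, $E$, satisfies

$$|(E+B)\setminus E|\le C|E|/R,\qquad|E+E|\le C_1|E|,\qquad\mu(E)\le v.$$

**Step 4: many slow characters.** Let $\hat E(\chi)$ be the mean of $e(\chi(x))$ over $x\in E$. Parseval's identity and Cauchy–Schwarz give

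$$\sum_\chi|\hat E(\chi)|^2=\frac1{\mu(E)},\qquad\sum_\chi|\hat E(\chi)|^4\ge\frac1{\mu(E+E)}\ge\frac1{C_1\mu(E)}.$$

Hence at least $1/(2C_1v)$ characters have $|\hat E(\chi)|^2\ge1/(2C_1)$. For $s\in S$,

$$|1-e(\chi(s))|\,|\hat E(\chi)|\le|E\,\triangle\,(E+s)|/|E|\le2C/R.$$

All these characters therefore have $\|\chi\|\le C_2/R$. This contradicts $vN(K/R)\le1/K$ once $K>\max\{2C_1,C_2\}$. ∎

## D. Proof of Proposition 1 (Sec. 4.3)

### D.1. Choosing the Scale

Let $0<\epsilon<M_d$. By continuity, there is $\theta\in[\epsilon,\lambda_d)$ with $\prod_{i\le d}\min\{\lambda_i,\theta\}=\epsilon^d$. In particular, $\theta<1$. Let $j<d$ count the $\lambda_i$ that are at most $\theta$.

The points of $\Lambda$ of norm at most $\theta$ span a $j$-dimensional space. In a lattice of rank $j$ with successive minima $\lambda_i$, there are at most $2^j\prod_{i\le j}(1+2\theta/\lambda_i)$ such points (Henk, 2002). Therefore

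$$m:=\prod_{i\le j}\frac\theta{\lambda_i}=\Big(\frac\theta\epsilon\Big)^d\ge1,\qquad N(\theta)\le6^dm.\tag{2}$$

Now fix $L=28d^2$ and $K=K(L)$, and let $C_0$ be a large constant. If $M_d\le C_0I_d$, then (1) proves the proposition. Otherwise, apply (2) with $\epsilon=C_0I_d$ and put

$$R=K/\theta>1,\qquad v=(I_dR)^d=(K/C_0)^d/m.$$

For large $C_0$, we have $v\le1/2$ and $6vN(K/R)\le1/K$. Definition 1 gives $h(v)\le1/R$. Lemma 5, and Lemma 6 with $6v$ in place of $v$, then provide a random $\theta$-Lipschitz function $f$ whose seminorm satisfies

$$\mu\big(D\le\min\{\delta,1/60\}\big)\le C(\delta+\theta)^L/m\qquad(\delta\ge0).\tag{3}$$

### D.2. The First $j$ Coordinates

Apply Lemma 4 with this $j$. Rescale the $i$-th circle of $\mathcal T$ to length $m_i=\lceil\theta/\lambda_i\rceil$. The scale factors lie in $[\theta,2\theta]$, so now:

- $\operatorname{vol}\mathcal T\asymp m$, and $\gamma$ is $C\theta$-Lipschitz.
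- $|\gamma(x)-p|\le C\theta$ on the support of $\mu_p$.
- If $\psi$ is $\theta$-Lipschitz, then $p\mapsto\int\psi\,d\mu_p$ is $C$-Lipschitz.

Cut $\mathcal T$ into unit cubes $Q$. If $j=0$, there is one cube, a point. Let $G_Q$ be the union of the supports of $\mu_p$ over $p\in Q$. The event $X\in G_Q$ forces $P$ to lie within distance $C$ of $Q$, so $\mu(G_Q)\le C/m$.

For $t\ge1$ and $x\in G$, split $G_Q$ according to whether $D(x-x')>1/60$. On the other part, use (3) and the identity $\exp(-\sqrt tD)=\int_D^\infty\sqrt t\exp(-\sqrt t\delta)\,d\delta$. This gives

$$\int_{G_Q}\exp\big(-\sqrt t\,D(x-x')\big)\,d\mu(x')\le\frac Cm\big(t^{-L/2}+\theta^L\big).\tag{4}$$

### D.3. The Remaining Coordinates

Let $Y$ have the positive $1/2$-stable law, scaled so that $|\mathbb Ee(\xi Y)|^2=\exp(-\sqrt{|\xi|})$. For independent copies and $a_i\ge0$, the sum $\sum a_iY_i$ has the law of $(\sum\sqrt{a_i})^2Y$.

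Let $f_i$ be the possible realizations of $f$, with probabilities $q_i$. Using independent copies $Y_i,Y_i'$, define

$$F^0=\sum_iq_i^2(Y_i-Y_i')f_i,\qquad\Sigma=\sum_iq_i^2(Y_i+Y_i').$$

Then $\Sigma$ has the law of $4Y$, $|F^0|\le\Sigma$, and $F^0$ is $\Sigma\theta$-Lipschitz. Since $|f(x)-f(x')|\le1$,

$$\mathbb Ee\big(\xi(F^0(x)-F^0(x'))\big)=\exp\Big(-\sqrt{|\xi|}\;\mathbb E\sqrt{|f(x)-f(x')|}\Big)\le\exp\big(-\sqrt{|\xi|}\,D(x-x')\big).$$

Independently for each cube $Q$, let $F^Q:G\to\mathbb R^{d-j}$ have independent copies of $F^0$ as its coordinates. Put

$$\omega_Q(x)=\max\{0,\,1-\operatorname{dist}(\gamma(x),\gamma(G_Q))\},\qquad F=\sum_Q\omega_QF^Q.$$

Each $\omega_Q$ is $C\theta$-Lipschitz and equals 1 on $G_Q$. At most $C$ of them are nonzero at any point. Conditioning on all fields other than $F^Q$ gives

$$\big|\mathbb Ee\big(\xi\cdot(F(x)-F(x'))\big)\big|\le\exp\big(-\sqrt{|\xi|}\,D(x-x')\big)\qquad(x,x'\in G_Q,\ \xi\in\mathbb R^{d-j}).\tag{5}$$

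Let $T\ge1$ be a constant to be chosen. Until it is chosen, $C$ does not depend on $T$. For a fixed realization of $F$, put

$$Z'=T\big(F(X)+\theta\zeta\big)\bmod1\ \in\mathbb T^{d-j},$$

where $\zeta$ is independent noise of density $\eta$. Write $\hat\eta(\xi)=\mathbb Ee(\xi\cdot\zeta)$. Given $P=p$, the Fourier coefficients of $Z'$ are

$$a_\xi(p)=\hat\eta(T\theta\xi)\int e(T\xi\cdot F)\,d\mu_p,\qquad\xi\in\mathbb Z^{d-j}.$$

### D.4. A Realization with a Nearly Constant Density

Fix $\xi\ne0$ and put $t=T|\xi|$. Cut each $Q$ into subcubes of side $\sigma=1/\lceil t^{2d+4}\rceil$. Let $\bar a$ be the mean of $a_\xi$ over one subcube.

The mean of $\mu_p$ over all of $\mathcal T$ is $\mu$. So its mean over the subcube is a probability measure on $G_Q$ bounded by $Cm\sigma^{-j}\mu$. By (4), (5) and the rapid decay of $\hat\eta$,

$$\mathbb E|\bar a|^2\le C(1+t\theta)^{-L}\sigma^{-j}\big(t^{-L/2}+\theta^L\big)\le C\sigma^{-j}t^{-L/2}.$$

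The probability that some subcube of $Q$ has $|\bar a|>t^{-2d-3}$ is thus at most

$$C\sigma^{-2j}\,t^{4d+6-L/2}\le Ct^{-d-1},$$

where we used $j\le d-1$ and $L=28d^2$. The sum of these bounds over all $\xi\ne0$ is at most $C/T$.

Call $Q$ *bad* if this happens for some $\xi$, or if one of the variables $\Sigma$ belonging to $F^Q$ exceeds a constant $\Sigma_0$. This event depends only on the fields of cubes within bounded distance of $Q$. Hence the bad events have a dependency graph of degree at most some $\Delta=\Delta(d)$.

Choose $\Sigma_0$, and then $T$, so large that each bad event has probability at most $1/(3\Delta+3)$. By the Lovász local lemma, some realization has no bad cube. Fix it.

Now $F$ is $C\theta$-Lipschitz, so $a_\xi$ is $Ct$-Lipschitz by D.2. Together with the bound on subcube means, this gives $|a_\xi|\le Ct^{-2d-3}$ everywhere. Interpolating between these two bounds, the function $a_\xi(p)e(-\xi\cdot z)$ has $\frac12$-Hölder constant at most $Ct^{-d-1}$.

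The density of $(P,Z')$ relative to the uniform law is

$$\rho(p,z)=1+\sum_{\xi\ne0}a_\xi(p)\,e(-\xi\cdot z).$$

If $T$ was chosen large enough, then $\rho\ge1/2$ and $\rho$ has $\frac12$-Hölder constant at most 1.

### D.5. Flattening

Apply Lemma 2 on $\mathcal T\times\mathbb T^{d-j}$ to the measure with density $\rho$, taking $r_0=\theta$ and $\delta(r)=C\sqrt r$. Since $\int\rho(p,z)\,dz=1$ for every $p$, we have $\rho*\phi_1\equiv1$. Let $\Phi$ be the resulting $C$-Lipschitz map.

Add independent noise of density $\phi_\theta$ to $(P,Z')$ and apply $\Phi$. The result is uniform. It lies within $C\theta$ of $\Phi(\gamma(X),TF(X))$, which is a $C\theta$-Lipschitz function of $X$.

Rescaling all circles to length 1 gives a layout with steps $C\min\{\lambda_i,\theta\}$. Their geometric mean is $CC_0I_d$, and Lemma 1 completes the proof. ∎

## E. Proofs of Theorems 1 and 2 (Sec. 4.1)

### E.1. Proof of Theorem 1

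The upper bounds follow from Proposition 1, Lemma 3 and $I_d\ge n^{-1/d}$.

For the lower bounds, cut $[0,1]^d$ into cells of side $\sigma$, each holding between $n\sigma^d/2$ and $2n\sigma^d$ sites. For grid sites, take $\sigma=n^{-1/d}$. For random sites, Chernoff's bound allows $\sigma\asymp r_n$ with probability $1-o(1)$.

Let $b=\mathrm{OPT}$. Every node has a neighbor, so $b$ is at least the largest nearest-neighbor distance among the sites. For random sites, that distance is at least $cr_n$ with probability $1-o(1)$ (Penrose, 2003). So $b\ge c\sigma$ in both models, and it remains to show that $v^{1/d}h(v)\le C(b+\sigma)$.

If $(v/2)^{1/d}\le b+\sigma$, this follows from $h\le1$. Otherwise, let $t$ be the largest multiple of $\sigma$ not exceeding $(v/2)^{1/d}$. Then $t\asymp v^{1/d}$ and $t\ge(b+\sigma)/2$.

Let $A$ be the set of nodes that an optimal assignment places in $[0,t]^d$, so that $t^d/2\le\mu(A)\le v$. The outside neighbors of $A$ lie in cells contained in $[0,t+b+\sigma]^d$ but not in $[0,t]^d$. These cells have total volume at most $C(b+\sigma)t^{d-1}$. Hence $h(v)\le C(b+\sigma)/t$.

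All events used depend only on the sites, so the bounds hold for all topologies at once. ∎

### E.2. Proof of Theorem 2

The upper bound follows from (1) and Lemma 3. For the lower bound, Theorem 1 reduces the task to proving $M_d\le C\sqrt\kappa\,I_d$. We first show that

$$R>1\ \text{ and }\ h(v)\le1/R\quad\Longrightarrow\quad N(40\sqrt\kappa/R)\ge1/(6v).\tag{6}$$

Take $w$ from Lemma 5, and draw $\chi$ with probability proportional to $|\hat w(\chi)|^2$. By Cauchy–Schwarz, each character has probability at most $3v$. By Parseval's identity,

$$\mathbb E|1-e(\chi(y))|^2=\frac{\sum_x|w(x+y)-w(x)|^2}{\sum_xw(x)^2}\le\frac{6|y|_S^2}{R^2}.$$

So, for any $y_1,\dots,y_q\in\rho B$, Markov's inequality gives at least $1/(6v)$ characters with

$$\sum_{i\le q}|1-e(\chi(y_i))|^2\le12q\rho^2/R^2.\tag{7}$$

**The case $\kappa=|S|$.** Take the $y_i$ to be the generators. Since $|1-e(z)|\ge4\|z\|$, (7) gives $\|\chi\|\le\sqrt\kappa/R$.

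**The case $\kappa=\log_2n$.** Put $\rho=\lfloor R/(40\sqrt\kappa)\rfloor$. If $\rho=0$, then (6) counts all $n\ge1/v$ characters, so assume $\rho\ge1$.

Build a list $y_1,y_2,\dots$ as follows. Let $\nu$ be the law of the sum of a uniformly random sublist. If translation by some $y\in\rho B$ changes $\nu$ by more than $1/2$ in $\ell^1$, append $y$. This replaces $\nu$ by the average of $\nu$ and its translate. By Pinsker's inequality, the entropy rises by at least $1/32$. So the process stops with $q\le32\ln n$.

The right side of (7) is now below 1. Every character satisfying (7) has

$$|\hat\nu(\chi)|^2=\prod_i\big(1-|1-e(\chi(y_i))|^2/4\big)\ge3/4.$$

The stopping rule gives $|1-e(\chi(y))|\,|\hat\nu(\chi)|\le1/2$, and hence $\|\chi(y)\|<1/6$, for all $y\in\rho B$. Taking $y=s,2s,\dots,\rho s$ shows that $\|\chi\|\le1/(6\rho)\le40\sqrt\kappa/R$. This proves (6).

Finally, suppose that $M_d>\epsilon:=C_0\sqrt\kappa\,I_d$. Take $\theta$ and $m$ from (2), and put

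$$R=40\sqrt\kappa/\theta>1,\qquad v=(I_dR)^d=(40/C_0)^d/m.$$

For large $C_0$, we have $v\le1/2$, $h(v)\le1/R$ and $vN(\theta)\le(240/C_0)^d<1/6$. This contradicts (6). ∎

## F. Proof of Theorem 3 (Sec. 5)

### F.1. Ring and Sparse Exponential Graphs

Here $\Lambda$ is a planar lattice of determinant $1/n$. Minkowski's second theorem gives $\lambda_1\lambda_2\le1/n$, and Theorem 2 gives $\mathrm{OPT}\asymp r_n$.

### F.2. Exponential Graph

**Lower bound.** Let $a\not\equiv0\pmod n$, and suppose that $\|2^la/n\|<1/4$ for all $l<\tau$. Then each doubling doubles the distance to $\mathbb Z$, so $\|2^{\tau-1}a/n\|\ge2^{\tau-1}/n\ge1/2$, a contradiction. Hence $M_2\ge\lambda_1\ge1/4$, and Theorem 2 gives $\mathrm{OPT}\ge c/\sqrt\tau$.

**Upper bound.** By Theorem 1, it suffices to prove that $h(v)\le C\sqrt{\ln(2/v)/\tau}$ for large $n$. We use level sets of a Riesz product, with frequencies paired so as to control wrap-around modulo $n$.

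Sort the indices $i\in\{3,6,9,\dots\}$ with $i\le\tau/2$ by the fractional part of $n2^{-i}$. Pair consecutive indices into $q\asymp\tau$ disjoint pairs $(i_a,i_a')$, and put $c_a=\lfloor n2^{-i_a}\rfloor-\lfloor n2^{-i_a'}\rfloor$. Then

$$c_a/n=2^{-i_a}-2^{-i_a'}-\delta_a/n,\qquad\sum_a|\delta_a|\le1.$$

These frequencies have two properties.

- For each $l<\tau$, we have $\sum_a\|2^lc_a/n\|\le\sum_{i>l}2^{l-i}+2^l/n\le2$.
- No nontrivial combination of the $c_a/n$ with coefficients in $\{-2,\dots,2\}$ is an integer. Its dyadic part has absolute value between $\frac57\,2^{-\tau/2}$ and $\frac27$, while the error is at most $2/n$.

Put $\beta=\sqrt{4\ln(2/v)/q}$. If $\beta>1/2$, the bound $h\le1$ suffices. Otherwise, let

$$\Psi(x)=\prod_{a\le q}\big(1+\beta\cos(2\pi c_ax/n)\big).$$

By the first property, $\ln\Psi$ is $8\pi\beta$-Lipschitz. By the second, $\int\Psi\,d\mu=1$ and $V:=\int\Psi^2d\mu=(1+\beta^2/2)^q\ge2/v$.

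Let $A_t=\{\Psi^2>t\}$. Since $A_t+B\subseteq A_{t\exp(-16\pi\beta)}$,

$$\int_0^\infty\mu\big((A_t+B)\setminus A_t\big)\,dt\le C\beta V.$$

On the other hand, $\min\{\Psi^2,V^2/4\}\le V\Psi/2$, so

$$\int_{V^2/4}^\infty\mu(A_t)\,dt\ge V/2.$$

Hence some nonempty $A_t$ with $t\ge V^2/4$ has expansion at most $2C\beta$. Markov's inequality gives $\mu(A_t)\le2/V\le v$, as required.

### F.3. 1-Peer Exponential Graph

Let $b_l$ be the longest link in round $l$. By binary expansion, any two nodes are joined by a path that uses each skip at most once. So $\sum_lb_l$ is at least the diameter of the set of sites, which exceeds 1 with probability $1-o(1)$.

For the upper bound, let $H:[0,1]\to[0,1]^2$ be Hilbert's curve, which is measure preserving and $\frac12$-Hölder. With $U$ uniform on $[0,1]$ and independent of $X$, the point

$$Z=H\big(2\|(X+U)/n\|\big)\bmod1$$

defines a layout with $\operatorname{diam}(E_x\cup E_{x+2^l})\le C\sqrt{2^l/n}$. Lemma 3 gives one assignment with $b_l\le C(r_n+\sqrt{2^l/n})$ for all $l$. Thus $\sum_lb_l\le C$, and the optimal average over the $\tau$ rounds has order $1/\tau$. ∎
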